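# Iterative Learning Control over Nonconvex Input Sets: Sharp Mismatch Thresholds and Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the reference can be tracked exactly and the input set is convex, projected gradient-based Iterative Learning Control (ILC) has bounded regret for every relative model mismatch $\gamma<1$. We ask how much mismatch can be tolerated when the input set is arbitrary, as with quantized or on/off actuators. For the standard update the threshold is $1/2$. We show that keeping part of the projection error raises it to $1/\sqrt2$, with the same work per trial. Under iteration-varying mismatch, no deterministic controller does better: above $1/\sqrt2$, the regret can grow linearly for exponentially many trials, even with binary inputs. Among controllers that access the input set through one projection per trial, we determine the optimal convergence rate and the minimax regret exactly. Randomization, or iteration invariance of a linear plant, restores the threshold $1$.

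## I. Introduction

Iterative learning control improves a feedforward input over repeated trials, using measurements and an imperfect model. Regret accounts for the cost of the whole learning transient [1], [2]. Balta, Iannelli, Smith and Lygeros [1] bound the regret of a Preconditioned Online Gradient Descent (POGD) controller under iteration-varying multiplicative mismatch of size $\gamma$. For a fixed plant that can track the reference exactly, they obtain bounded regret whenever $\gamma<1$ [1, Prop. 8].

That analysis, like the stability analysis in [3], needs a nonexpansive projection, and hence a convex input set. Many actuators do not provide one. In the laser melting example of [1], the power lies in $[75,165]$ W because lower powers do not melt the powder. If the laser may also be switched off, the set becomes $\{0\}\cup[75,165]$. Integer-valued ILC inputs are considered in [4]. We therefore ask how much of the tolerance to mismatch is owed to convexity.

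The closest results come from inverse problems. For projected gradient descent, nonconvexity doubles the bound on the contraction factor [5, Thm. 1.2]; see also [6]. The bound in [5] is restricted to a cone of directions, and for arbitrary sets and unstructured mismatch it gives the condition $\gamma<1/2$. Other guarantees use additional geometry of the set [7]. We know of no earlier result that passes $1/2$ for arbitrary sets, or that identifies the limit for all controllers.

The update studied here lies between projected gradient descent and the lazy projection of BinaryConnect [8], two schemes compared in [9]. Its form is familiar from back-calculation anti-windup [10] and from sparse network training [11]. What is new is its tuning, its guarantees and its optimality. The constant $\sqrt2$ has the same geometric origin as in Jung's theorem and Lifshitz's fixed point theorem [12].

We make three contributions:

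1. We prove dynamic regret bounds for every closed input set and every $\gamma<1/\sqrt2$, with contraction factor $2\gamma\sqrt{1-\gamma^2}$.
2. We show that this threshold is optimal among all deterministic controllers. The contraction factor and the regret under exact tracking are optimal among projection-based ones.
3. We determine the thresholds for randomized controllers and for iteration-invariant plants, both linear and nonlinear.

Section II states the problem and the controller. Section III proves the regret bounds and Section IV the lower bounds. Section V treats iteration-invariant plants, Section VI gives a worked example, and Section VII concludes.

*Notation:* Unless a subscript is shown, $\langle x,y\rangle=x^TWy$, and $\|\cdot\|$ is the associated vector or operator norm, where $W$ is the preconditioner defined below. The Euclidean norm is $\|\cdot\|_2$, and $\|x\|_P^2=x^TPx$.

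## II. Problem Formulation

We use the model of [1], except that the input set $\mathcal X\subset\mathbb R^n$ need only be nonempty and closed. At trial $k$ the controller applies $x_k\in\mathcal X$, measures $y_k=H_kx_k$, and pays $f_k(x_k)$, where

$$f_k(x)=\tfrac12\left(\|H_kx-r\|_Q^2+\|x\|_R^2\right),\qquad Q\succ0,\quad R\succeq0 .$$

A nominal model $M$ of full column rank is known. Define

$$W=M^TQM+R,\qquad w=\|W^{-1}M^TQM\|\le1 .$$

**Assumption 1.** For all $k$, $H_k=M(I+\Delta_k)$ with $\|\Delta_k\|\le\gamma$, where $\gamma$ is known.

The preconditioned model-based gradient is

$$g_k(x)=W^{-1}\left(M^TQ(H_kx-r)+Rx\right).$$

Its value at $x_k$ is available from $y_k$. Since $g_k(x)-g_k(u)=(I+W^{-1}M^TQM\Delta_k)(x-u)$,

$$\|g_k(x)-g_k(u)-(x-u)\|\le w\gamma\|x-u\|. \tag{1}$$

Let $\Pi(c)$ be a point of $\mathcal X$ nearest to $c$ in the $W$-norm. The rule for breaking ties is arbitrary and is part of the problem instance. From an initial guess $c_1=\hat x\in\mathbb R^n$, we consider the *partial-reset* update

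$$x_k=\Pi(c_k),\qquad c_{k+1}=c_k+\beta(x_k-c_k)-\alpha\,g_k(x_k). \tag{2}$$

The choice $\beta=1$ is POGD, and $\beta=0$ is lazy projection. The regret against a sequence $u_k\in\mathcal X$ is

$$J(T)=\sum_{k=1}^T\big(f_k(x_k)-f_k(u_k)\big),$$

and we write $\delta=\|\hat x-u_1\|$. Trial-wise minimizers give the dynamic regret, and the best constant sequence gives the static regret. The sharp results concern the following case.

**Assumption 2.** $R=0$, and some $x^*\in\mathcal X$ satisfies $H_kx^*=r$ for all $k$.

This is the iteration-varying version of the hypothesis of [1, Prop. 8]. Under it we take $u_k=x^*$, and

$$w=1,\qquad g_k(x)=(I+\Delta_k)(x-x^*),\qquad f_k(x)=\tfrac12\|g_k(x)\|^2. \tag{3}$$

A controller *tolerates* $\gamma$ if it guarantees $J(T)\le C\delta^2$ under Assumptions 1 and 2, for all compact $\mathcal X$, all dimensions and all $T$, with $C$ depending only on $\gamma$. For randomized controllers we use the expected regret. The *threshold* of a class of controllers is the supremum of the mismatch levels its members tolerate.

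Finally, for $0\le\gamma<1/\sqrt2$ define

$$q(\gamma)=2\gamma\sqrt{1-\gamma^2},\qquad
K(\gamma)=\begin{cases}2(1+\gamma),&\gamma\le1/3,\\[4pt] \dfrac{1-\gamma^2}{\sqrt{2(1-\gamma^2)}-1},&\gamma\ge1/3.\end{cases}$$

## III. Regret Analysis

We first bound the dynamic regret of (2). We then tune the update for exact tracking, and finally give a randomized variant.

### A. Dynamic Regret

A nonconvex projection can double a distance, so we measure progress through $c_k$ rather than $x_k$.

**Lemma 1.** Let $0\le\nu<1/\sqrt2$ and $b=1-\nu^2$. Suppose that

$$\|x-c\|\le\|u-c\|,\qquad\|g-(x-u)\|\le\nu\|x-u\|,$$

and let $c^+=c+\beta(x-c)-\alpha g$ with $\alpha=\beta/b$.

(a) If $\beta=1-2\nu^2$, then $\|c^+-u\|\le q(\nu)\|c-u\|$.

(b) If $\beta=2-\sqrt{2/b}$, then $\|c^+-u\|^2\le\|c-u\|^2-b^{-2}(\sqrt{2b}-1)^2\|g\|^2$.

*Proof.* Put $h=c-u$ and $v=x-c$, so that $\|v\|\le\|h\|$. Squaring the second hypothesis gives $2\langle g,v+h\rangle\ge\|g\|^2+b\|v+h\|^2$. Equivalently,

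$$2\langle g-bv,h\rangle\ge\|g\|^2-2\langle g,v\rangle+b\|v\|^2+b\|h\|^2 .$$

Since $c^+-u=h-\alpha(g-bv)$, it follows that $\|h\|^2-\|c^+-u\|^2\ge\alpha B$, where

$$B=(1-\alpha)\|g\|^2-2(1-\beta)\langle g,v\rangle+b(1-\beta)\|v\|^2+b\|h\|^2 .$$

In case (a), $1-\alpha=\nu^2/b$ and $1-\beta=2\nu^2$. Hence

$$B=\frac{\nu^2}{b}\|g-2bv\|^2+b\|h\|^2-2b\nu^2\|v\|^2\ge b\beta\|h\|^2 .$$

Thus $\|c^+-u\|^2\le(1-\beta^2)\|h\|^2=q(\nu)^2\|h\|^2$.

In case (b), use $\|h\|\ge\|v\|$ and then minimize over $v$:

$$B\ge\left(1-\alpha-\frac{(1-\beta)^2}{b(2-\beta)}\right)\|g\|^2=\left(1-\frac1{b(2-\beta)}\right)\|g\|^2 .$$

Here $b(2-\beta)=\sqrt{2b}$ and $\alpha=\frac2b\big(1-1/\sqrt{2b}\big)$, which gives the claim. ∎

**Theorem 2 (Dynamic Regret on Arbitrary Sets).** Let Assumption 1 hold with $\nu:=w\gamma<1/\sqrt2$. Run (2) with

$$\beta=1-2\nu^2,\qquad\alpha=\frac{1-2\nu^2}{1-\nu^2}.$$

For any sequence $u_k\in\mathcal X$, put $q=q(\nu)$, $\eta_k=\|g_k(u_k)\|$ and $e_k=\|u_{k+1}-u_k\|$. Then

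$$\|x_k-u_k\|\le2q^{k-1}\delta+2\sum_{j<k}q^{k-1-j}(\eta_j+e_j). \tag{4}$$

If every $f_k$ is $\bar L$-Lipschitz on $\mathcal X$, then

$$J(T)\le\frac{2\bar L}{1-q}\Big(\delta+\sum_{k<T}\eta_k+\sum_{k<T}e_k\Big). \tag{5}$$

Without any Lipschitz assumption, and with $C=1+2(1+\gamma)/(1-q)$,

$$\sum_{k\le T}f_k(x_k)\le3C^2\Big(\sum_{k\le T}f_k(u_k)+\delta^2+\sum_{k<T}e_k^2\Big). \tag{6}$$

*Proof.* By (1), Lemma 1(a) applies with $g=g_k(x_k)-g_k(u_k)$ and gives

$$\|c_{k+1}-u_k+\alpha g_k(u_k)\|\le q\|c_k-u_k\|. \tag{7}$$

As $\alpha\le1$, we obtain $\|c_{k+1}-u_{k+1}\|\le q\|c_k-u_k\|+\eta_k+e_k$. Also,

$$\|x_k-u_k\|\le\|x_k-c_k\|+\|c_k-u_k\|\le2\|c_k-u_k\|.$$

Iterating proves (4), and summing proves (5).

For (6), let $\ell_k(x)=\sqrt{2f_k(x)}$. This is the Euclidean norm of the residual $\big(Q^{1/2}(H_kx-r),\,R^{1/2}x\big)$. The map $x\mapsto(Q^{1/2}Mx,R^{1/2}x)$ is an isometry from the $W$-norm to the Euclidean norm, and its adjoint sends the residual to $g_k(x)$. Therefore $\eta_k\le\ell_k(u_k)$. Since $\|M\Delta_kx\|_Q\le\gamma\|x\|$, the function $\ell_k$ is $(1+\gamma)$-Lipschitz.

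Write $|\cdot|$ for the Euclidean norm of a finite sequence. Young's convolution inequality applied to (4) gives

$$|(\ell_k(x_k))|\le|(\ell_k(u_k))|+\frac{2(1+\gamma)}{1-q}\Big(\delta+|(\ell_k(u_k))|+|(e_k)|\Big).$$

Squaring yields (6). ∎

The three terms of (5) correspond to those in [1]: the initial error, the model gradient at the comparator, and the movement of the comparator. To compare rates, write $\nu=\sin\theta$. The contraction bound for POGD with unit step is $\sin\theta$ on convex sets and $2\sin\theta$ on arbitrary sets. The partial reset improves the latter to $\sin2\theta$.

### B. Regret under Exact Tracking

A different tuning minimizes the worst-case accumulated cost.

**Theorem 3 (Bounded Regret).** Let Assumptions 1 and 2 hold with $\gamma<1/\sqrt2$. Run (2) with

$$(\beta,\alpha)=\Big(\frac12,\ \frac{3}{4(1+\gamma)}\Big)\quad\text{if }\gamma\le\frac13,$$

and otherwise with $\beta=2-\sqrt{2/(1-\gamma^2)}$ and $\alpha=\beta/(1-\gamma^2)$. Then, for all $T$,

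$$J(T)\le\tfrac12K(\gamma)^2\delta^2 .$$

*Proof.* For $\gamma>1/3$, apply Lemma 1(b) with $\nu=\gamma$, $u=x^*$ and $g=g_k(x_k)$. Sum over $k$ and use (3).

For $\gamma\le1/3$, let $\mu=3(1+\gamma)/4\le1$ and $d=x_k-x^*$. Then

$$\|g_k(x_k)-\mu d\|\le(\gamma+1-\mu)\|d\|=\tfrac\mu3\|d\| .$$

So Lemma 1(b) applies to $g=g_k(x_k)/\mu$ with $\nu=1/3$. Its parameters are $\beta=1/2$ and step $9/16$, which is the stated update. Summing gives $\sum_k\|g_k(x_k)\|^2\le(8\mu/3)^2\delta^2=4(1+\gamma)^2\delta^2$. ∎

### C. Randomized POGD Algorithm

A linear plant maps the mean of a random input to the mean of the output. Randomization therefore gives access to the convex hull of $\mathcal X$, at a price in variance.

For a distribution $\pi$ on $\mathcal X$, write $m(\pi)$ for its mean and $V(\pi)=\mathbb E_\pi\|x-m(\pi)\|^2$. Consider the update

$$\begin{aligned}
&\pi_k\in\arg\min_\pi\ \|m(\pi)-c_k\|^2+\lambda V(\pi),\qquad x_k\sim\pi_k,\\
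&c_{k+1}=m_k-\alpha\big(g_k(x_k)-(x_k-m_k)\big),\qquad m_k=m(\pi_k).
\end{aligned} \tag{8}$$

The objective is a continuous function of $\mathbb E_\pi(x,\|x\|^2)$. For compact $\mathcal X$, Carathéodory's theorem thus provides a finitely supported minimizer, and we use such a one.

**Theorem 4 (Regret with Randomization).** Let Assumptions 1 and 2 hold with $\gamma<1$. Let $\mathcal X$ be compact and the sequence $H_k$ be fixed in advance. With $\alpha=1-\gamma$ and $\lambda=\alpha^2(\gamma^2+\frac12)$, update (8) satisfies

$$\mathbb E\,J(T)\le\Big(\frac{1+\gamma}{1-\gamma}\Big)^2\delta^2 .$$

*Proof.* Put $d=m_k-x^*$ and $V=V(\pi_k)$. The objective in (8) equals $(1-\lambda)\|m(\pi)-c_k\|^2+\lambda\mathbb E_\pi\|x-c_k\|^2$. Its derivative at $\pi_k$ toward the point mass at $x^*$ is nonnegative:

$$2(1-\lambda)\langle m_k-c_k,x^*-m_k\rangle+\lambda\big(\|x^*-c_k\|^2-\|m_k-c_k\|^2-V\big)\ge0 .$$

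Expressing the inner product through norms gives

$$\|c_k-x^*\|^2\ge\|m_k-c_k\|^2+(1-\lambda)\|d\|^2+\lambda V. \tag{9}$$

By (3), $c_{k+1}-x^*=((1-\alpha)I-\alpha\Delta_k)d-\alpha\Delta_k(x_k-m_k)$. The last term has zero mean given the past. Since $1-\alpha+\alpha\gamma=1-\alpha^2$, the conditional expectation satisfies

$$\mathbb E_k\|c_{k+1}-x^*\|^2\le(1-\alpha^2)^2\|d\|^2+\alpha^2\gamma^2V .$$

Because $\alpha^2+\gamma^2\le1$, we have $1-\lambda-(1-\alpha^2)^2\ge\alpha^2/2$. Subtracting from (9),

$$\|c_k-x^*\|^2-\mathbb E_k\|c_{k+1}-x^*\|^2\ge\tfrac{\alpha^2}2(\|d\|^2+V)=\tfrac{\alpha^2}2\,\mathbb E_k\|x_k-x^*\|^2 .$$

Take expectations, sum, and use $f_k(x_k)\le\frac12(1+\gamma)^2\|x_k-x^*\|^2$. ∎

## IV. Fundamental Limitations

Every instance in this section has a finite input set, has $Q=I$, and satisfies Assumptions 1 and 2.

### A. Full Reset and No Reset

Both endpoints of the family (2) fall short of Theorem 3.

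**Proposition 5.** Allow any positive step sizes $\alpha_k$, each chosen before trial $k$. The threshold of (2) is $1/2$ for $\beta=1$. For $\beta=0$, no $\gamma>0$ is tolerated.

*Proof.* For $\beta=\alpha_k=1$, (3) gives $\|c_{k+1}-x^*\|\le\gamma\|x_k-x^*\|\le2\gamma\|c_k-x^*\|$. So every $\gamma<1/2$ is tolerated.

For $1/2<\gamma<1$, take $M=1$, $r=0$, $\mathcal X=\{-1,0,1\}$ and $c_1=1$. Let $\Delta_k=-\gamma$ if $\alpha_k\le1$, and $\Delta_k=\gamma$ otherwise. Then $|c_{k+1}|\ge\gamma|x_k|$. Hence $|x_k|=1$ for all $k$, and the regret is linear.

For $\beta=0$, take $M=I_2$, $r=0$ and $\mathcal X=\{0,(1,\gamma),(-1,\gamma)\}$. When $x_k=(\sigma,\gamma)$, let $\Delta_k(v_1,v_2)=(0,-\sigma\gamma v_1)$, so that $g_k(x_k)=(\sigma,0)$. The second coordinate of $c_k$ then never changes. If it starts above $(1+\gamma^2)/(2\gamma)$, the origin is never a nearest point, and every trial costs $1/2$. ∎

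### B. Optimality among Projection-Based Controllers

The next lemma turns a geometric condition into an admissible plant. We write inputs as $(v,\tau)\in\mathbb R^m\times\mathbb R$.

**Lemma 6.** Let $M_0\in\mathbb R^{m\times m}$ be invertible, $\|v\|_0=\|M_0v\|_2$, and $0\le\gamma'<\gamma$. Set $M=\operatorname{diag}(M_0,L)$ and $r=(0,L)$, with $L>0$. Suppose that $L\ge(1+\gamma')\|u\|_0/(\gamma-\gamma')$ and

$$\|z-u\|_0\le\gamma'\|x-u\|_0. \tag{10}$$

Then some $H$ allowed by Assumption 1 satisfies $H(u,1)=r$ and $H(x,1)=r+(M_0(x-z),0)$.

*Proof.* By (10), there is a map $D$ of rank at most one with $D(x-u)=u-z$ and $\|D\|_0\le\gamma'$. Define $\Delta(v,\tau)=(Dv-\tau(I+D)u,\,0)$. Then

$$\|\Delta\|\le\gamma'+(1+\gamma')\|u\|_0/L\le\gamma,$$

and

$$H(v,\tau)=\big(M_0(I+D)(v-\tau u),\ L\tau\big). \tag{11}$$

Both identities follow from (11). ∎

We use the lemma as a resisting oracle [13], with $L$ sufficiently large, and omit the last coordinate when it equals $1$. An adversary answers each input $x_k$ with a point $z_k$, that is, with the output $r+(M_0(x_k-z_k),0)$. After $T$ trials it exhibits one $u$ satisfying (10) for all pairs $(x_k,z_k)$. The lemma then supplies plants $H_1,\dots,H_T$ on which a deterministic controller repeats the same run, with

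$$x^*=u,\qquad f_k(x_k)=\tfrac12\|x_k-z_k\|_0^2 .$$

Call a deterministic controller *projection-based* if it applies $x_k=\Pi(c_k)$, where $c_k$ is any function of $M,Q,r,\gamma,\hat x,\delta$ and the past pairs $(x_j,y_j)$. It has no other information about $\mathcal X$. This class contains (2), as well as schemes with unlimited memory or model adaptation.

**Theorem 7 (Exact Rate and Minimax Regret).** Let $0<\gamma<1/\sqrt2$, and consider any projection-based controller.

(a) For every $T$, there is an instance with $\delta=1$ and $\|x_k-x^*\|\ge q(\gamma)^{k-1}$ for all $k\le T$.

(b) For every $\varepsilon>0$, there are $T$ and an instance with $\delta=1$ and $J(T)\ge\frac12K(\gamma)^2-\varepsilon$.

*Proof.* Choose $s\ge0$ and $t\in(0,1)$ such that

$$\gamma'^2:=\frac{s^2+t^2}{1+t^2}<\gamma^2. \tag{12}$$

In particular $s<1$. Put $a=(1-t^2)/(1+t^2)$ and $\rho=2t/(1+t^2)$, so that $a^2+\rho^2=1$ and $\rho=t(1+a)$. Take $m=T+1$, $M_0=I$ and $\hat x=(0,1)$.

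The adversary maintains a sphere

$$\Sigma_k=\{o_k+\rho^{k-1}\xi:\ \xi\in E_k,\ \|\xi\|_2=1\},$$

starting from $o_1=0$ and $E_1=\mathbb R^m$. Given $c_k$, let $v_k=o_k+\rho^{k-1}\xi_k$ be a point of $\Sigma_k$ nearest to it. Let $x_k$ be the point nearest to $c_k$ among $v_1,\dots,v_k$, with ties going to the lowest index. Then set

$$o_{k+1}=o_k-a\rho^{k-1}\xi_k,\qquad E_{k+1}=E_k\cap\xi_k^\perp,\qquad z_k=o_{k+1}-s(x_k-o_{k+1}).$$

Since $a^2+\rho^2=1$, we have $\Sigma_{k+1}\subset\Sigma_k$.

At the end, choose $u\in\Sigma_{T+1}$ and let $\mathcal X=\{v_1,\dots,v_T,u\}\times\{1\}$, with ties broken in this order. All points listed after $v_k$ lie on $\Sigma_k$, so none is closer to $c_k$ than $v_k$. Thus $x_k=\Pi(c_k)$, as required. Also $\delta=1$, because $u\in\Sigma_1$.

It remains to verify (10). If $x_k=v_j$ with $j\le k$, then

$$x_k-o_{k+1}=(1+a)\rho^{j-1}\xi_j+a\sum_{i=j+1}^k\rho^{i-1}\xi_i .$$

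The $\xi_i$ are orthonormal, so this vector has norm $D_k\ge(1+a)\rho^{k-1}=\rho^k/t$. It is orthogonal to $u-o_{k+1}\in E_{k+1}$, which has norm $\rho^k$. As $s<1$,

$$\frac{\|z_k-u\|_2^2}{\|x_k-u\|_2^2}=\frac{s^2+(\rho^k/D_k)^2}{1+(\rho^k/D_k)^2}\le\frac{s^2+t^2}{1+t^2}=\gamma'^2 .$$

For (a), take $s=0$ and let $t\uparrow\gamma/\sqrt{1-\gamma^2}$. Then $\rho\to q(\gamma)$ and $a\to1-2\gamma^2>0$. The claim follows from $\|x_k-u\|_2\ge(1+a)\rho^{k-1}$.

For (b), trial $k$ costs $\frac12(1+s)^2D_k^2$. Hence

$$J(T)\ge\frac12\left(\frac{2(1+s)}{1-t^2}\right)^2(1-\rho^{2T}).$$

Every pair with $0\le s\le\gamma$ and $t^2=(\gamma^2-s^2)/(1-\gamma^2)$ is a limit of pairs satisfying (12). At such a pair,

$$\frac{2(1+s)}{1-t^2}=\frac{2(1-\gamma^2)(1+s)}{1-2\gamma^2+s^2}.$$

For $s=\gamma$ this equals $2(1+\gamma)$. If $\gamma\ge1/3$, we may take $s=\sqrt{2(1-\gamma^2)}-1\le\gamma$. The denominator is then $2s(1+s)$, and the value is $(1-\gamma^2)/s=K(\gamma)$. Choose $(s,t)$ near the appropriate limit, and then $T$ large. ∎

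Together with Theorems 2 and 3, this shows that for projection-based controllers the optimal dimension-free rate is $q(\gamma)$ and the minimax regret is $\frac12K(\gamma)^2\delta^2$.

### C. Arbitrary Deterministic Controllers

Full knowledge of the input set does not move the threshold. The construction in part (b) below is a binary analogue of Micciancio's locally dense lattices [14].

**Theorem 8 (Sharp Threshold).** Consider any deterministic controller, with full knowledge of $\mathcal X$ and $\delta$.

(a) Let $0<\gamma\le1/\sqrt2$ and $\underline q(\gamma)=2\gamma/\sqrt{1+2\gamma^2}$. For every $T$, there is an instance with $\delta=1$ and $\|x_k-x^*\|\ge\underline q(\gamma)^{k-1}$ for all $k\le T$.

(b) Let $\gamma>1/\sqrt2$. There is $c>0$, depending only on $\gamma$, such that for all large $n$ some instance with $\mathcal X=\{0,1\}^n$, lower triangular $M$ and $\delta>0$ has

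$$J(T)\ge\tfrac12\delta^2T\qquad\text{for all }T\le e^{cn}.$$

*Proof.* (a) Take $0<\gamma'<\gamma$, $\rho=\underline q(\gamma')<1$, $a=\sqrt{1-\rho^2}$, $M_0=I$ and $\hat x=(0,1)$. Index an orthonormal basis $\xi_\sigma$ by the sign strings $\sigma$ of length at most $T$. Define

$$o_\emptyset=0,\qquad o_{\sigma\pm}=o_\sigma\pm a\rho^{|\sigma|}\xi_\sigma .$$

The inputs are the points $o_\sigma+\rho^T\xi_\sigma$ with $|\sigma|=T$.

An input whose string has the prefix $\sigma$ is at distance $\rho^{|\sigma|}$ from $o_\sigma$. Two inputs whose strings first differ at position $j$ have squared distance

$$4a^2\rho^{2j-2}+2\rho^{2j}=\rho^{2j}/\gamma'^2 .$$

The adversary builds a string one sign at a time. At trial $k$ it appends the opposite of the $k$-th sign of $x_k$, and answers $z_k=o_\sigma$ for its current string $\sigma$. Let $u$ be the input given by its final string. Then $\|z_k-u\|_2=\rho^k$ and

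$$\|x_k-u\|_2\ge\rho^k/\gamma'\ge\sqrt2\,\rho^{k-1}.$$

So (10) holds, and taking $\gamma'$ close to $\gamma$ proves the claim.

(b) Fix $\gamma'\in(1/\sqrt2,\gamma)$. Put $\theta=1/(4\gamma'^2)<1/2$, $\kappa=2(1/2-\theta)^2$ and $m=n-1$. By Hoeffding's inequality, a Hamming ball of radius $\theta m$ in $\{0,1\}^m$ has at most $2^me^{-\kappa m}$ points.

Draw $\omega$ uniformly from $\{1,\dots,N\}^m$, where $N=\lceil2^{m+1}e^{-\kappa m}\rceil$. Call $u\in\{0,1\}^m$ *isolated* if no other binary $x$ within Hamming distance $\theta m$ has $\omega^Tx=\omega^Tu$. Each such equality has probability at most $1/N$. So for some $\omega$, at least half of the points are isolated. Since $\omega^Tu$ takes at most $mN+1$ values, some set $U$ of at least $e^{\kappa m}/(16m)$ isolated points shares a value $\omega^Tu=h$.

Choose a lower triangular $M_0$ with $M_0^TM_0=I+m\,\omega\omega^T$. For $u\in U$ and binary $x\ne u$, either $|\omega^T(x-u)|\ge1$ or the Hamming distance exceeds $\theta m$. In both cases $\|x-u\|_0^2\ge\theta m$.

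Let $z\in\mathbb R^m$ minimize

$$\psi(x)=\|x-\tfrac12\mathbf 1\|_2^2+m(\omega^Tx-h)^2,$$

so that $\psi(x)=\|x-z\|_0^2+\psi(z)$. On the cube, $\psi\ge m/4$, with equality on $U$. Set $\delta^2=m/4-\psi(z)\le\gamma'^2\theta m$, which is positive once $|U|\ge2$. For all $u\in U$ and binary $x\neq u$,

$$\|x-z\|_0\ge\delta=\|z-u\|_0,\qquad\delta\le\gamma'\|x-u\|_0. \tag{13}$$

Take $\hat x=(z,1)$ and $L\ge\delta$ large enough for every $u\in U$. The adversary answers each input $(x,1)$ with $z$. It answers each input $(x,0)$ with the output $(M_0x,0)$, which (11) with $D=0$ realizes for every $u$. Each trial costs at least $\delta^2/2$.

After $|U|-1$ trials, some $(u,1)$ with $u\in U$ has not been applied. By (13), all answers are consistent with this $u$. Any $c<\kappa$ therefore works for large $n$. ∎

At $\gamma=1/\sqrt2$ we have $\underline q=1$, so by (3) each trial in part (a) costs at least $(1-\gamma)^2/2$. Deterministic controllers therefore tolerate $\gamma$ if and only if $\gamma<1/\sqrt2$. In particular, for $R=0$ no dimension-free bound of the form (6) extends beyond the range of Theorem 2.

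Below the threshold, $q/\underline q=\sqrt{(1-\gamma^2)(1+2\gamma^2)}\le3/\sqrt8$. Knowing $\mathcal X$ can thus lower the worst-case contraction factor by at most $6\%$.

## V. The Iteration Invariant Problem

We now let $H_k=H$, and write $f$ and $g$ for $f_k$ and $g_k$. Discrete inputs rarely track a reference exactly. The next result shows that (2) still comes within a factor $1+O(\gamma)$ of the global optimum.

**Proposition 9.** Under the conditions of Theorem 2, with $H_k=H$,

$$\limsup_{k\to\infty}f(x_k)\le\Big(1+\frac{10\gamma}{1-q}\Big)^2\inf_{u\in\mathcal X}f(u).$$

*Proof.* Fix $u\in\mathcal X$, and put $\ell=\sqrt{2f}$, $p=u-g(u)$ and $\eta=\|g(u)\|\le\ell(u)$. Define $\hat\ell$ like $\ell$, but with $Hx$ replaced by $Mx+M\Delta u$. Then

$$\hat\ell(u)=\ell(u),\qquad\ell(x)\le\hat\ell(x)+\gamma\|x-u\|,\qquad\hat\ell(x)^2=\|x-p\|^2+\hat\ell(p)^2 .$$

Since $x_k$ is nearest to $c_k$, we have $\|x_k-p\|\le\|u-p\|+2\|c_k-p\|$. Hence

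$$\ell(x_k)\le\ell(u)+2\|c_k-p\|+2\gamma\|c_k-u\| .$$

By (7), $\limsup\|c_k-u\|\le\eta/(1-q)$ and $\|c_{k+1}-p\|\le q\|c_k-u\|+(1-\alpha)\eta$. Both $q$ and $1-\alpha$ are at most $2\gamma$, so $\limsup\|c_k-p\|\le4\gamma\eta/(1-q)$. Substituting proves the claim. ∎

For a fixed plant, the threshold depends on linearity. By a *nonlinear plant* we mean $y=M(x+\Delta(x))$ with a $\gamma$-Lipschitz map $\Delta$. Theorems 2 and 3 hold for such plants, since their proofs use only this Lipschitz bound.

**Proposition 10 (Thresholds for a Fixed Plant).** Let Assumption 2 hold, and let $\mathcal X$ and $\delta$ be known.

(a) For a linear plant with $\gamma<1$, a deterministic controller achieves $J(T)\le80\,\delta^2/(1-\gamma)^3$.

(b) For linear plants, no controller tolerates $\gamma\ge1$, even with randomization.

(c) For nonlinear plants, no controller tolerates $\gamma>1/\sqrt2$, even with randomization.

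*Proof.* (a) Work in epochs. Each starts with a known bound $\|c-x^*\|\le\rho$, initially with $(c,\rho)=(\hat x,\delta)$. Let $Y=\{x\in\mathcal X:\|x-c\|\le\rho\}$, and let $m$ be the projection of $c$ onto $\operatorname{conv}Y$. Then $\|m-x^*\|\le\rho$.

We use Maurey's averaging argument [15]. A distribution on $Y$ with mean $m$ has variance at most $\rho^2$. So some $N$ points of $Y$ have an average $\bar x$ with $\|\bar x-m\|\le\rho/\sqrt N$. Apply these points, with $N=\lceil4/(1-\gamma)^2\rceil$, and let $c^+$ be the average of the measured values $x-g(x)$. By linearity, $c^+-x^*=-\Delta(\bar x-x^*)$, so

$$\|c^+-x^*\|\le\gamma(1+N^{-1/2})\rho\le\tfrac{1+\gamma}2\rho=:\rho^+ .$$

Each trial costs at most $8\rho^2$, and $N\le5/(1-\gamma)^2$. The squared radii sum to at most $2\delta^2/(1-\gamma)$, which gives the bound.

(b) Take $M=Q=I$, $r=\hat x=0$, $\mathcal X=\{\mathbf e_1,\dots,\mathbf e_n\}$, and $H=I-\mathbf e_i\mathbf e_i^T$ with $i$ uniform. A wrong input costs $1/2$ and reveals only that it is wrong. The first $k$ trials all miss with probability at least $1-k/n$. Hence $\mathbb E\,J(n)\ge(n-1)/4$, while $\delta=1$.

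(c) Use $M_0$, $U$, $z$ and $\delta$ from (13). Set $\mathcal X=\{0,1\}^m$, $M=M_0$, $Q=I$, $r=M_0z$ and $\hat x=z$. For $u$ uniform in $U$, let

$$\Delta(x)=(z-u)\max\{0,\ 1-\gamma'\|x-u\|_0/\delta\}.$$

This map is $\gamma'$-Lipschitz, and $u$ tracks $r$ exactly. At every other input, (13) shows that the plant equals the model and that the cost is at least $\delta^2/2$. For $T\le|U|/2$, all $T$ trials miss $u$ with probability at least $1/2$. Hence $\mathbb E\,J(T)\ge\delta^2T/4$. ∎

The thresholds for arbitrary input sets are collected below.

| Plant | Controller | Threshold |
|---|---|---|
| Linear, iteration-varying | POGD | $1/2$ |
| Linear, iteration-varying | Best deterministic | $1/\sqrt2$ |
| Linear, sequence fixed in advance | Best randomized | $1$ |
| Linear, iteration-invariant | Best deterministic or randomized | $1$ |
| Nonlinear, iteration-invariant | Best deterministic or randomized | $1/\sqrt2$ |

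## VI. Numerical Demonstration

The following example can be checked by hand. Take $\mathcal X=\{-1,0,1\}$, $M=Q=1$, $R=r=0$, $\hat x=1$ and $\gamma=0.6$. POGD with unit step stays at $1$ if $H=0.4$, and alternates between $\pm1$ if $H=1.6$.

Theorem 2 prescribes $\beta=0.28$ and $\alpha=0.4375$. While $x_k=1$, every admissible $H_k$ gives

$$-0.06\le c_{k+1}\le0.72\,c_k+0.105 .$$

The resulting upper bounds on $c_2,\dots,c_6$ are $0.825$, $0.699$, $0.609$, $0.543$ and $0.496$. Once $x_k=0$, we have $c_{k+1}=0.72\,c_k$. The input is therefore optimal from the sixth trial on, for every admissible plant sequence.

The next table evaluates the general bounds.

| $\gamma$ | POGD bound $2\gamma$ | $q(\gamma)$ | $\underline q(\gamma)$ | $\frac12K(\gamma)^2$ |
|---|---|---|---|---|
| 0.3 | 0.6 | 0.5724 | 0.5523 | 3.38 |
| 0.5 | 1.0 | 0.8660 | 0.8165 | 5.57 |
| 0.6 | 1.2 | 0.9600 | 0.9150 | 11.9 |
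| 0.7 | 1.4 | 0.9998 | 0.9949 | $1.31\times10^3$ |

## VII. Conclusion

Without convexity of the input set, the mismatch threshold of deterministic learning control is $1/\sqrt2$, whereas that of POGD is $1/2$. A partial reset of the unprojected iterate closes this gap. With the appropriate tunings, it attains the optimal rate and the minimax regret among projection-based controllers.

The results count trials and assume exact projections, which can be expensive to compute on discrete sets. The lower bounds of Theorems 7 and 8 take $R=0$ and use the full unstructured uncertainty set of [1], so causal or otherwise structured mismatch may allow larger thresholds. The exact rate for controllers that know $\mathcal X$ lies between $\underline q$ and $q$ and remains open.
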